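# On Nearly Submodular Oracles for Routing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for subset selection under a routing constraint depend on an oracle that estimates the cost, through its approximation factor $\psi$ and its submodularity ratio $\alpha$. This paper asks which pairs $(\alpha,\psi)$ are attainable regardless of the number of nodes. We consider metric networks with node costs at least 1 and diameter at most $\Delta$, walks with free endpoints, and the ratio taken over nonempty sets. We give a polynomial-time oracle with $\psi\le 13\Delta^{\log_2(1+\alpha)}$, and prove that $\psi<\frac{\alpha}{8}\Delta^{\alpha/17}$ cannot be guaranteed. The best guarantee on $\alpha/\psi$ is $\Theta(1/\log\Delta)$, whereas with $\alpha=1$ it is exactly $1/(\Delta+1)$. If only sets of at most $K$ nodes matter, there is a threshold at $\alpha=\Theta(1/K)$: below it $\psi=4$ is attainable for all $\Delta$, and above it no finite $\psi$ is.

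## 1 Introduction

In mobile sensing and door-to-door marketing, the cost $c(X)$ of a subset includes the length of a shortest walk through it. This cost is NP-hard to compute, so algorithms work with an oracle $\hat c$ satisfying $c\le\hat c\le\psi c$. Three kinds of oracle have been studied.

**Exact oracles:** Tour lengths are not submodular [Herer, 1999]. Thus even an exact solver does not bring the problem within the theory of submodular cost constraints [Iyer and Bilmes, 2013].

**Submodular oracles:** Herer [1999] showed that submodular functions cannot approximate tour lengths through a depot within a constant factor. Böhm *et al.* [2023] proved super-constant gaps for Steiner tree and facility location. On the positive side, averaging over random trees [Fakcharoenphol *et al.*, 2004] gives $\psi=O(\log n)$ on $n$ nodes.

**Monotone oracles:** Zhang and Vorobeychik [2016] allowed any monotone oracle and measured it by its submodularity ratio $\alpha_{\hat c}$. Qian *et al.* [2017] extended their analysis of the generalized greedy algorithm to non-submodular objectives, and proved the same guarantee for the algorithm POMC. The output is compared with the optimum under the reduced budget

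$$\frac{\alpha_{\hat c}}{\psi}\cdot\frac{1+\alpha_c^2(K_c-1)(1-\kappa_c)}{K_c}\cdot B. \tag{1}$$

Here $B$ is the budget, $K_c$ is the largest size of a feasible set, and $\alpha_c$ and $\kappa_c$ are the submodularity ratio and curvature of $c$.

These analyses take the oracle as given. Yet the first factor of Eq. (1) is the one that the user controls. How much accuracy must be given up to obtain a prescribed submodularity ratio? We answer this in terms of the spread $\Delta$, the diameter of the network divided by its smallest node cost. Throughout, the ratio is taken over nonempty sets (Definition 2), and the number of nodes is unrestricted.

- For every $\alpha\in(0,1]$, we construct a polynomial-time oracle with $\psi\le13\Delta^{\log_2(1+\alpha)}$ (**Theorem 1**). On sets of at most $K$ nodes, a second oracle has $\alpha=1/(8K)$ and $\psi=4$ for every spread (**Theorem 2**).
- We show that $\psi\ge\frac\alpha8\Delta^{\alpha/17}$ is necessary, even if only sets of at most $\lceil128/\alpha\rceil$ nodes matter (**Theorem 3**). For fixed $\alpha$ and growing $\Delta$, the optimal factor is therefore $\Delta^{\Theta(\alpha)}$.
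- For $\alpha=1$, the optimal factor is exactly $\Delta+1$, which a linear function attains (**Theorem 4**). Giving up submodularity improves the best $\psi/\alpha$ exponentially, to $\Theta(\log\Delta)$ (**Corollary 1**).

The lower bounds hold for oracles with unlimited running time. They limit the first factor of Eq. (1), not the actual performance of any selection algorithm.

## 2 Preliminaries

**Routing Costs.** We identify $v$ with $\{v\}$, and write $g(A\mid X)=g(A\cup X)-g(X)$ and $d(v,X)=\min_{u\in X}d(v,u)$. Logarithms have base 2.

**Definition 1** (Routing Network). *A network of spread at most $\Delta\ge1$ is a finite metric space $(V,d)$ of diameter at most $\Delta$, with node costs $w_v\ge1$. The cost of $X\subseteq V$ is $c(X)=c_R(X)+w(X)$, where $w(X)=\sum_{v\in X}w_v$ and $c_R(X)$ is the length of a shortest walk visiting $X$.*

As in [Qian *et al.*, 2017], the walk has no prescribed endpoint. For $X\neq\emptyset$, a detour gives $c_R(v\mid X)\le2d(v,X)$.

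**Cost Oracles.** Let $0<\alpha\le1\le\psi$.

**Definition 2** (Oracle). *An $(\alpha,\psi)$-oracle is a monotone set function $\hat c$ with $c\le\hat c\le\psi c$ and*

$$\hat c(v\mid X)\ge\alpha\,\hat c(v\mid Y)\qquad\text{for all }\emptyset\ne X\subseteq Y,\ v\notin Y. \tag{2}$$

*An oracle up to size $K$ is defined only on sets of at most $K$ nodes, and satisfies these conditions among such sets.*

By telescoping, Eq. (2) also holds with $v$ replaced by a set disjoint from $Y$.

We exclude $X=\emptyset$ because the first node needs no travel. Otherwise two unit-cost nodes at distance $\Delta$ would force $\Delta\le\psi+\psi/\alpha$, and every oracle would have $\alpha/\psi\le2/\Delta$. Eq. (2) says that, whichever first node $o$ is chosen, $\hat c(\cdot\mid o)$ has submodularity ratio at least $\alpha$ in the sense of [Zhang and Vorobeychik, 2016].

The exact cost remains a poor oracle after this exclusion. On a 4-cycle $a,u,b,v$ with unit node costs and edges of length $\Delta/2$, we have $c(v\mid\{a,b\})=1$ and $c(v\mid\{a,b,u\})=1+\Delta/2$.

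**The Held–Karp Relaxation.** For a metric $\rho$, let $H_\rho(X)$ be the minimum of $\sum_e\rho(e)x_e$ over nonnegative weights $x$ on the pairs in $X$ that give every nontrivial cut of $X$ weight at least 2. It is zero if $|X|\le1$, and can be computed in polynomial time. We use two known results.

**Lemma 1.** *[Wolsey, 1980; Goemans and Bertsimas, 1993] The length of a shortest closed tour of $X$ lies between $H_\rho(X)$ and $\frac32H_\rho(X)$.*

In particular, $\frac23c_R\le H_d\le2c_R$.

**Lemma 2** (Splitting Off). *[Lovász, 1979] Let $v$ have even degree in a $k$-edge-connected multigraph with at least three nodes, where $k\ge2$. The edges at $v$ can be paired so that replacing each pair $av,vb$ by $ab$, and deleting $v$, leaves a $k$-edge-connected multigraph.*

## 3 The Multi-Scale Oracle

The exact cost fails because a node on the way between two others needs no extra travel, and this saving may vanish when further nodes change the route. Raising distances to a power below one, the snowflake transform [Assouad, 1983], makes every insertion cost something. Our oracle imitates this transform by a weighted sum of truncated metrics.

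For $r>0$, add a hub $*$ to the network, and define the metric

$$d_r(u,v)=\min\{d(u,v),r\},\qquad d_r(u,*)=r/2.$$

For nonempty $X$, let $T_r(X)=H_{d_r}(X\cup *)-r$. This is zero on singletons. Closing a walk through the hub shows that $T_r(X)\le c_R(X)$.

---

**Algorithm 1** Multi-Scale Oracle

**Input**: a network of spread at most $\Delta$, and a set $X\subseteq V$
**Parameter**: the ratio $\alpha$
**Output**: $\hat c(X)$
**Process**:

1. If $X=\emptyset$, return 0.
2. Let $q=1+\alpha$, $m=\lceil\log(2\Delta)\rceil$, and $\lambda_j=\alpha q^{m-1-j}$ for $0\le j<m$.
3. Let $G(X)=\alpha q^m|X|+(1-\alpha)\big(H_d(X)+\sum_{j=0}^{m-1}\lambda_jT_{2^j}(X)\big)$.
4. Return $w(X)+\frac52G(X)$.

---

Algorithm 1 solves $m+1$ linear programs, so it runs in polynomial time on rational data. Apart from $\Delta$, it reads only the distances and node costs within $X$.

## 4 Approximation Guarantees

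The guarantee of Algorithm 1 is given in Theorem 1. It rests on Lemma 3, a quantitative form of the monotonicity of the Held–Karp bound [Shmoys and Williamson, 1990]. The use of splitting off follows [Goemans and Bertsimas, 1993].

**Lemma 3.** *Let $X\ne\emptyset$, $v\notin X$, $\delta=d(v,X)$ and $\tau(x)=\min\{x,r\}$. Then*

$$0\le H_d(v\mid X)\le2\delta,\qquad 2\tau(\delta)-\tau(2\delta)\le T_r(v\mid X)\le\tau(2\delta).$$

*Proof.* We first show that for any metric $\rho$, nonempty set $U$ and $v\notin U$,

$$\min_{a,b\in U}\big(\rho(a,v)+\rho(v,b)-\rho(a,b)\big)\le H_\rho(v\mid U)\le2\rho(v,U). \tag{3}$$

For the upper bound, put weight 2 on the edge from $v$ to its nearest point of $U$. The lower bound is an equality if $|U|=1$. Otherwise, take a rational optimal solution $x$ for $U\cup v$, and a positive integer $N$ such that all $Nx_e$ are even integers. The multigraph with these multiplicities is $2N$-edge-connected. Lemma 2 splits off at least $N$ pairs at $v$. Each pair saves at least the left side of Eq. (3), which is nonnegative. Dividing the new multiplicities by $N$ gives a feasible solution for $U$, which proves Eq. (3).

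The bounds for $H_d$ follow at once. For $T_r$, take $\rho=d_r$ and $U=X\cup *$. The upper bound is $2\min\{\delta,r/2\}=\tau(2\delta)$.

For the lower bound, first let $a,b\in X$ be at distances $x,y\ge\delta$ from $v$. The expression in Eq. (3) is at least $\tau(x)+\tau(y)-\tau(x+y)$. By concavity this is nondecreasing in $x$ and $y$, so it is at least $2\tau(\delta)-\tau(2\delta)$. If $a$ or $b$ is the hub, the expression is at least $\tau(\delta)\ge2\tau(\delta)-\tau(2\delta)$. □

**Theorem 1.** *On every network of spread at most $\Delta$, Algorithm 1 is an $(\alpha,\psi)$-oracle with $\psi=13\Delta^{\log(1+\alpha)}$. Moreover, $c(\cdot\mid o)\le\hat c(\cdot\mid o)\le\psi\,c(\cdot\mid o)$ for every $o\in V$.*

*Proof.* We show that each marginal of $G$ is determined, within a factor $\alpha$, by the distance to the nearest selected node. Define the nondecreasing concave function

$$\Psi(x)=\alpha q^m+(1-\alpha)\Big(x+\sum_{j=0}^{m-1}\lambda_j\min\{x,2^j\}\Big).$$

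For nonempty $X$, $v\notin X$ and $\delta=d(v,X)$, Lemma 3 gives

$$2\Psi(\delta)-\Psi(2\delta)\le G(v\mid X)\le\Psi(2\delta).$$

Since $1+\sum_{j\ge i}\lambda_j=q^{m-i}$, the slope of $\Psi$ is $(1-\alpha)q^m$ on $(0,1)$, and $(1-\alpha)q^{m-i}$ on $(2^{i-1},2^i)$ for $1\le i\le m$. Consequently, the function $2\Psi(x)-q\Psi(2x)$

- equals $\alpha(1-\alpha)q^m$ at $x=0$;
- has slope $-2\alpha(1-\alpha)q^m$ on $(0,\frac12)$;
- is constant on $[\frac12,2^{m-1}]$.

It is therefore nonnegative on $[0,2^{m-1}]$, and zero on $[\frac12,2^{m-1}]$. As $\delta\le\Delta\le2^{m-1}$, we obtain

$$\alpha\Psi(2\delta)\le G(v\mid X)\le\Psi(2\delta). \tag{4}$$

Enlarging $X$ cannot increase $\delta$. Hence $\hat c$ is monotone and satisfies Eq. (2).

We next bound the values. From $\Psi(1)=q^m$ and $\Psi(2x)=\frac2q\Psi(x)$ we get $\Psi(2^m)=2^m$. By concavity, $\Psi(x)\ge x$ on $[0,2^m]$. Thus Eq. (4) gives $G(v\mid X)\ge2\alpha\delta\ge\alpha c_R(v\mid X)$.

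Fix $o\in X$. Summing the last inequality gives $G(X\mid o)\ge\alpha c_R(X)$. The definition of $G$ also gives $G(X\mid o)\ge(1-\alpha)H_d(X)\ge\frac23(1-\alpha)c_R(X)$. The larger of these two coefficients is at least $\frac25$. Using $H_d\le2c_R$ and $T_r\le c_R$ for the upper bound, we have

$$\tfrac25c_R(X)\le G(X\mid o)\le q^m(|X|-1)+(q^m+1)c_R(X).$$

Let $\psi_0=\frac52(q^m+1)$. Since $w_v\ge1$, it follows that $c(X\mid o)\le\hat c(X\mid o)\le\psi_0c(X\mid o)$. Also $c(o)\le\hat c(o)\le\psi_0c(o)$, and adding the two chains gives $c\le\hat c\le\psi_0c$. Finally, $q^m\le q^{2+\log\Delta}\le4\Delta^{\log q}$, so $\psi_0\le13\Delta^{\log q}$. □

Taking $\alpha=1/\log(2\Delta)$ gives $\psi\le13e<36$. For subset selection, one can try each feasible first node $o$, and run the generalized greedy algorithm or POMC with objective $f(\cdot\mid o)$, oracle $\hat c(\cdot\mid o)$ and budget $B-w_o$. In each of these instances, the first factor of Eq. (1) is at least $1/(36\log(2\Delta))$.

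The next theorem removes the dependence on the spread when the sets are small compared with $1/\alpha$.

**Theorem 2.** *For every $K$, every network has a polynomial-time $(\frac1{8K},4)$-oracle up to size $K$.*

*Proof.* For nonempty $X$, let $N_r(X)$ be the value of a minimum fractional cover of $X$ by closed balls of radius $r$ centered in $V$. It is monotone in $X$, lies in $[1,|X|]$, and equals 1 when $r\ge c_R(X)$. Define

$$F(X)=\int_0^\infty(N_r(X)-1)\,dr,\qquad F(\emptyset)=0.$$

Then $0\le F(X)\le|X|c_R(X)$. The integrand changes only at distances that occur in $V$, so $F$ can be computed in polynomial time.

Let $v\notin X$ and $\delta=d(v,X)$. If $r<\delta/2$, no ball meets both $v$ and $X$, so $N_r(X\cup v)=N_r(X)+1$. If $r\ge\delta$, enlarging the balls gives $N_r(X\cup v)\le N_{r-\delta}(X)$. Hence $\delta/2\le F(v\mid X)\le|X|\delta$.

Set $\hat c=w+\frac32H_d+F/K$. On sets of at most $K$ nodes, $c\le\hat c\le4c$. By Lemma 3, for $1\le|X|<K$,

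$$w_v+\delta/(2K)\le\hat c(v\mid X)\le w_v+4\delta.$$

This gives monotonicity and Eq. (2) with $\alpha=1/(8K)$. □

## 5 Limits of Cost Oracles

We now prove that the exponent in Theorem 1 and the ratio in Theorem 2 are optimal up to constant factors. The first step reduces to oracles whose value depends only on the shape of a set. It combines Lemma 4 with averaging, an idea used for embedding problems by Pestov [2008].

**Lemma 4.** *[Solecki, 2005; Vershik, 2008; Hubička et al., 2018] Every finite metric space $M$ is a subspace of a finite metric space $M'$ such that every isometry between subsets of $M$ extends to an isometry of $M'$.*

**Lemma 5.** *Let $K$ be finite or infinite. Suppose that every network of spread at most $\Delta$ with unit node costs has an $(\alpha,\psi)$-oracle up to size $K$. Then one function $g$, depending only on the isometry class of its argument, is such an oracle on all these networks.*

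*Proof.* For each isometry class of finite metric spaces $X$ with at most $K$ points and diameter at most $\Delta$, take a variable $g(X)\in[c(X),\psi c(X)]$. Monotonicity and Eq. (2) are closed constraints on this compact product of intervals. It therefore suffices to satisfy any finite collection of them.

Place the finitely many spaces involved at mutual distance $\Delta$, forming a space $M$. Take $M'$ from Lemma 4 and truncate its distances at $\Delta$. This preserves $M$ and all isometries of $M'$. Average an oracle for $M'$ over the finite isometry group of $M'$. The result is an oracle, since the constraints are linear and $c$ is invariant. It takes equal values on isometric subsets of $M$. □

We will *glue* two metric spaces along a common subspace by taking the shortest-path metric on their union and truncating it at $\Delta$. Distances of at most $\Delta$ within either space are preserved.

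Let $h=\lceil16/\alpha\rceil$ and $K\ge7h+8$, and let $g$ be as in Lemma 5. For $0<r\le\Delta$, let $\phi(r)$ be the supremum of $g(v\mid X)$ over all spaces $X\cup v$ in which $v\notin X$, $|X|\le h+1$, and some $u\in X$ has $d(u,v)=r$. Eq. (2) gives

$$\phi(r)\le\psi(r+2)/\alpha. \tag{5}$$

The key lemma says that the price per unit of distance must halve every $h$ scales. Its proof runs a binary counter on a line to find cheap insertions. Each of these needs one point *ahead* of the inserted point, so on a line they cannot extend a route. We then give a different metric in which they can.

**Lemma 6.** *If $2^hr\le\Delta$, then $\phi(2^hr)\le\frac12\cdot2^h\phi(r)$.*

*Proof.* **[Finding cheap insertions]** Place $0,1,\dots,2^h$ on a line with spacing $r$. Let $S(x)$ be the set of integers obtained by zeroing the lowest $j$ bits of $x$, over all $j\ge0$. Then $|S(x)|\le h+1$ and $S(x)\subseteq S(x-1)\cup x$.

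We pass from $S(x-1)$ to $S(x)$ as follows. First insert $x$, which increases $g$ by at most $\phi(r)$. Then, if $2^\nu$ is the largest power of two dividing $x$, delete $x-2^i$ for $i=0,\dots,\nu-1$ in this order.

A deleted point has the form $x-2^i=2^iy$ with $y$ odd, and the set left after its deletion is $2^i\cdot(S(y-1)\cup\{y+1\})$. So the deletion decreases $g$ by

$$\mu_{i,y}=g\big(y\mid S(y-1)\cup\{y+1\}\big),$$

evaluated on a line with spacing $2^ir$. Each pair with $0\le i<h$ and odd $y<2^{h-i}$ occurs exactly once.

Let $M_i=\sum_y\mu_{i,y}$. As $S(0)\subseteq S(2^h)$, the total decrease is at most the total increase, so $\sum_iM_i\le2^h\phi(r)$. Also $\sum_{i<h}2^{i+1}\le2\cdot2^h$. Hence some $i<h$ satisfies

$$6M_i+2^{i+1}\phi(r)\le\tfrac8h\,2^h\phi(r). \tag{6}$$

Fix this $i$, and let $s=2^ir$ and $N=2^{h-i}$. Since $S(2^i)=\{0,2^i\}$, the same process shows that

$$g(a\mid b)\le2^i\phi(r)\qquad\text{whenever }d(a,b)=s. \tag{7}$$

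**[Advancing by cheap insertions]** Let $\|z\|$ be the least number of terms $\pm1,\pm3$ that sum to the integer $z$. For $l\ge0$,

$$\|3l\|=l,\qquad\|3l-1\|=l+1. \tag{8}$$

Indeed, both numbers need at least $l$ terms, and the number of terms has the parity of their sum.

Consider any $X,u,v$ in the definition of $\phi(2^hr)$. Give $\{0,\dots,3N\}$ the metric $s\|p-p'\|$. Its points $0$ and $3N$ are at distance $2^hr$, so we can glue it to $X\cup v$ by identifying $0$ with $u$ and $3N$ with $v$.

Write each $p\in\{3,\dots,3N\}$ uniquely as $p=3y+a$, with $y$ odd and $0\le a\le5$. Note that $1\le y<N$. Let

$$E_p=\{3z+a\mid z\in S(y-1)\}\cup\{p-1\}.$$

All points of $E_p$ precede $p$. Nevertheless, by Eq. (8), the map

$$3z+a\mapsto z,\qquad p\mapsto y,\qquad p-1\mapsto y+1$$

is an isometry into the line with spacing $s$. These distances are at most $Ns\le\Delta$, so gluing preserves them. Hence $g(p\mid E_p)=\mu_{i,y}$. For $p=1,2$, let $E_p=\{p-1\}$, to which Eq. (7) applies.

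We insert $1,\dots,3N$ in order. To keep the sets small, after inserting $p$ we retain only $X$ and

$$W_p=\bigcup_{a=0}^{\min\{5,p\}}\big\{3z+a\mid z\in S(\lfloor(p-a)/3\rfloor)\big\}.$$

We have $W_0=\{0\}$, $p\in W_p$ and $E_p\subseteq W_{p-1}$. The inclusion $S(x)\subseteq S(x-1)\cup x$ gives $W_p\subseteq W_{p-1}\cup p$. Moreover, $|X\cup W_{p-1}\cup p|\le7(h+1)+1\le K$. By monotonicity and Eq. (2),

$$g(X\cup W_p)\le g(X\cup W_{p-1})+g(p\mid E_p)/\alpha.$$

Sum over $p$. Each $y$ occurs at most six times, and $v\in W_{3N}$. By Eq. (6),

$$g(v\mid X)\le\frac{6M_i+2^{i+1}\phi(r)}{\alpha}\le\frac{8}{\alpha h}\,2^h\phi(r)\le\frac12\cdot2^h\phi(r).\qquad\square$$

Six consecutive points of the metric $\|\cdot\|$ form the graph $K_{3,3}$ minus an edge. Hutter [2025] showed, using Shannon inequalities, that this graph has no exact representation by entropy distance.

**Theorem 3.** *If $K\ge128/\alpha$ and $\psi<\frac\alpha8\Delta^{\alpha/17}$, then some network of spread at most $\Delta$ has no $(\alpha,\psi)$-oracle up to size $K$.*

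*Proof.* Suppose that every such network has one, and take $g$ from Lemma 5. Since $h\le17/\alpha$, we have $7h+8\le K$. Let $t=\lfloor(\log\Delta)/h\rfloor$ and $r=\Delta/2^{ht}\ge1$. Eq. (5) gives $\phi(r)\le3\psi r/\alpha$, and $t$ applications of Lemma 6 give

$$\phi(\Delta)\le3\cdot2^{-t}\psi\Delta/\alpha.$$

Two nodes at distance $\Delta$ show that $\phi(\Delta)\ge\Delta-\psi$. Since $2^t\le\Delta$, we also have $\psi\le2^{-t}\psi\Delta/\alpha$. Thus $\Delta\le4\cdot2^{-t}\psi\Delta/\alpha$, and

$$\psi\ge\frac\alpha4\,2^t\ge\frac\alpha8\Delta^{1/h}\ge\frac\alpha8\Delta^{\alpha/17},$$

a contradiction. □

Theorems 2 and 3 give the threshold stated in the abstract. For $\alpha\le1/(8K)$, the factor 4 works for all spreads. For $\alpha\ge128/K$, no finite factor does.

For $\alpha=1$, a different argument gives the exact answer. We approach a tight cluster from far away, one node at a time. Submodularity makes the savings at the different nodes add up, so the oracle must charge every node for the whole trip.

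**Theorem 4.** *Every network of spread at most $\Delta$ has a $(1,\psi)$-oracle if and only if $\psi\ge\Delta+1$.*

*Proof.* The linear function $w(X)+\Delta|X|$ is a $(1,\Delta+1)$-oracle. For the converse, take $g$ from Lemma 5 with $\alpha=1$ and $K=\infty$. Fix an integer $k\ge2$, and let $\eta=\Delta/k$. For $1\le j\le k$, define

$$\Phi_j=\inf\{g(a\mid E)\mid E\ne\emptyset,\ d(a,E)\ge j\eta\},$$

over all finite spaces $E\cup a$ of diameter at most $\Delta$.

We first show that $\Phi_k\ge\Delta+1$. If $d(a,E)=\Delta$, replace $a$ by $l$ copies at mutual distance $\Delta$. The copies alone cost $(l-1)\Delta+l$, so

$$(l-1)\Delta+l\le g(E)+l\,g(a\mid E).$$

Letting $l\to\infty$ proves the claim.

Now let $A=\{a_1,\dots,a_l\}$ have mutual distances $\eta$, and fix $\epsilon>0$. For each $i\le l$ and $1\le j<k$, glue at $a_i$ a space $E_{i,j}\cup a_i$ with $d(a_i,E_{i,j})\ge j\eta$ and $g(a_i\mid E_{i,j})\le\Phi_j+\epsilon$. Then $E_{i,j}$ is at distance at least $(j+1)\eta$ from every other point of $A$. Add a point $z$ at distance $\Delta$ from everything.

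Starting from $Z=\{z\}$, add the sets $E_{i,j}$ one at a time, in order of nonincreasing $j$. Consider the step from $Z$ to $Z'=Z\cup E_{i,j}$. At that time $d(a_i,Z)\ge(j+1)\eta$, so $g(a_i\mid Z)\ge\Phi_{j+1}$. Submodularity gives $g(a_i\mid Z')\le\Phi_j+\epsilon$ and $g(A\mid Z\cup a_i)\ge g(A\mid Z'\cup a_i)$. Since $g(A\mid Z)=g(a_i\mid Z)+g(A\mid Z\cup a_i)$, and likewise for $Z'$,

$$g(A\mid Z)-g(A\mid Z')\ge\Phi_{j+1}-\Phi_j-\epsilon.$$

Each $a_i$ is at distance at least $\eta$ from every other point, so the final $Z$ satisfies $g(A\mid Z)\ge l\Phi_1$. Summing over all steps and letting $\epsilon\to0$ gives $g(A\mid z)\ge l\Phi_k$. Therefore

$$l(\Delta+1)\le\psi\,c(A\cup z)=\psi\big(\Delta+(l-1)\eta+l+1\big).$$

Let $l\to\infty$, and then $k\to\infty$. □

To determine the best $\alpha/\psi$, we need an auxiliary bound for very small $\alpha$. Its proof is a coarse-to-fine argument of the kind used for online Steiner trees [Imase and Waxman, 1991] and for submodular oracles [Böhm *et al.*, 2023].

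**Lemma 7.** *Let $N=2^L$. Every $(\alpha,\psi)$-oracle for the Euclidean grid $\{1,\dots,N\}^2$ with unit node costs has $\psi\ge\alpha L/8$.*

*Proof.* Choose a uniformly random grid point. For $0\le j\le L$, let $I_j$ and $J_j$ consist of the coordinates congruent modulo $N/2^j$ to its first and second coordinate, respectively. Let $\gamma_j=\mathbb E[\hat c(I_j\times J_j)]$. This subgrid has $4^j$ points and spacing $N/2^j$, so $\gamma_j\ge\frac34N2^j$ for $j\ge1$.

For an independent uniform coordinate $y$, let

$$p_j=\mathbb E[\hat c(I_{j+1}\times y\mid I_j\times y)],\qquad p'_j=\mathbb E[\hat c(y\times J_{j+1}\mid y\times J_j)].$$

A row or column costs at most $2N$. Thus both $\sum_jp_j$ and $\sum_jp'_j$ telescope to at most $2\psi N-\gamma_0$.

Build $I_{j+1}\times J_{j+1}$ from $I_j\times J_j$ by refining $2^j$ rows and then $2^{j+1}$ columns. Eq. (2) and the independence of the two coordinates give $\gamma_{j+1}-\gamma_j\le2^j(p_j+2p'_j)/\alpha$. Hence

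$$\tfrac34NL-\gamma_0\le\sum_{j=0}^{L-1}2^{-j}(\gamma_{j+1}-\gamma_j)\le\frac{6\psi N-3\gamma_0}{\alpha},$$

which implies $\psi\ge\alpha L/8$. □

Lemma 7 with $L=\lfloor\log\Delta\rfloor-1$, Theorem 1 with $\alpha=1/\log(2\Delta)$, and Theorem 4 give the following.

**Corollary 1.** *Let $\Delta\ge4$. Among the pairs $(\alpha,\psi)$ attainable on all networks of spread at most $\Delta$, the supremum of $\alpha/\psi$ is $\Theta(1/\log\Delta)$. Algorithm 1 attains it up to a constant factor. Among the pairs with $\alpha=1$, it is $1/(\Delta+1)$.*

## 6 Conclusion

We have studied how accurate a routing cost oracle can be when its submodularity ratio on nonempty sets is prescribed. For fixed $\alpha$, the optimal factor over all networks of spread $\Delta$ is $\Delta^{\Theta(\alpha)}$. The best worst-case value of $\alpha/\psi$ is reached by an oracle that is neither exact nor submodular.

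Three questions remain open. The first is the exact exponent for $\alpha<1$, which lies between $\alpha/17$ and $\log(1+\alpha)$. The second is the size of the hard networks, which we obtain by compactness and which must be exponential in $\psi$ by the random tree bound. The third concerns fixed depots: Theorem 3 uses the fact that one oracle serves every first node, and we do not know whether an oracle designed for a single depot can do better.
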